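# THE ORDER OF A BOOLEAN COMBINATION OF LARGE MAJORITY PREDICATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be any Boolean function of $m$ variables other than a parity, applied to majority predicates on disjoint sets of size $2n$, where $\log n\ge Cm^4$. We show that the resulting predicate has order $\Theta(\kappa(F)\log n)$, with absolute constants, where $\kappa(F)$ is given explicitly by the second differences of $F$. When every variable enters nonlinearly, the possible growth of $\kappa(F)$ runs from $\sqrt{m\log m}$ to $m\log m$. On similarly large sets, the same quantity governs the size of a perceptron with unrestricted tests that can represent $F$ of any $m$ majorities.

2020 *Mathematics subject classification*: 68Q17, 06E30, 41A20.

## 1. Introduction

A perceptron decides a property of a figure by a weighted vote of tests. The *order*, or threshold degree, of the property is the number of points that a test must be allowed to inspect. The AND/OR Theorem of Minsky and Papert [9], as completed and extended by Bruce and Easdown [2], says that successive conjunctions and disjunctions of $m\ge2$ majority predicates have unbounded order. It does not say how large the order is, or which feature of the combining rule is responsible.

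For two majorities on $2n$ points each, the order is $\Theta(\log n)$. The upper bound is due to Beigel, Reingold and Spielman [1], and the lower bound to Sherstov [16], improving on [11]. For $m$ majorities, Klivans, O'Donnell and Servedio [8] gave the upper bounds $O(m\log m\log n)$ for the conjunction and $O(m^2\log n)$ for an arbitrary rule $F$. Sherstov determined the order up to a factor polynomial in $m$ when $F$ is a halfspace or a read-once formula [16], and later obtained lower bounds for disjunctions that grow with $m$ [17].

We determine the dependence on $F$ up to an absolute constant, for every $F$, once $n$ is large. Say that two variables *interact* at an input if, with the other variables fixed there, $F$ is an AND or an OR of the two, allowing negations. Let each variable $j$ choose a random input, and let $\lambda_i$ be the expected number of $j$ that interact with $i$ at their chosen input. Put

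$$\kappa(F)=\max\sum_{i=1}^m\log\bigl(1+\sqrt{\lambda_i}\bigr),$$

the maximum being over the distributions of the inputs. If $F$ is not a parity and $\log n\ge Cm^4$, the order is $\Theta(\kappa(F)\log n)$ (Theorem 9). For example, the coefficient of $\log n$ grows as $m\log m$ for the formulae of [2], as $m$ for a complete decision tree, and as $\sqrt{m\log m}$ for the address function. The exponent $4$ is not optimized, but the theorem is false for any exponent below $1/2$.

The obstruction persists when the tests are unrestricted. On $N$ points, with $\log N\ge Cm^4$, the smallest family of tests that serves for $F$ of every $m$ majorities has $N^{\Theta(\kappa(F)\log N)}$ members. For the conjunction of two majorities this is the sign-rank theorem of Bun, Mande and Thaler [4]. Bun and Juvekar [3] have since proved an exponential increase of sign-rank for two general halfspaces, and they ask how the increase depends on the combining function. We answer that question for large majorities only.

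Both bounds pass through one problem: how large can boxes about the vertices of the cube be, if a multilinear polynomial is to have the sign of $F$ on all of them? Theorem 5 answers this, using a local lemma for signed functions. Theorem 8 reduces the lower bound to it, and takes the place of the compactness argument in [2].

## 2. Preliminaries

Logarithms are natural, and constants in $O$, $\Omega$ and $\Theta$ are absolute. A *predicate* on a finite set $R$ assigns $+1$ (true) or $-1$ (false) to each $X\subseteq R$. It is a *linear threshold function* of a family $\Phi$ of real functions of $X$ if it is the sign of a nowhere vanishing linear combination of $1$ and the members of $\Phi$. Its *order* is the least degree of a polynomial in the indicator variables of $X$ that has the same sign everywhere. This agrees with the definition by supports [9, 1.5.3].

A predicate has *weight at most $W$* if it is the sign of a nowhere vanishing sum $a_0+\sum_{p\in X}a_p$, with integer coefficients whose absolute values total at most $W$. The *majority predicate* of a set $A$ of size $2n$ is the statement $|X\cap A|\ge n$. Its weight is at most $6n$.

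**THEOREM 1** (Symmetrization) [9]. *Let $R$ be partitioned into sets $A_i$, and let $p$ be a polynomial of degree at most $d$ in the indicator variables. The average of $p$ over all $X$ with prescribed values of the $|X\cap A_i|$ is a polynomial of degree at most $d$ in those values.*

Fix $m\ge2$ and $F:\{\pm1\}^m\to\{\pm1\}$. For a point $s$ of a cube, $s^i$, $s^{ij}$ and $s^T$ denote $s$ with the indicated coordinates negated. Distinct indices $i,j$ *interact at $s$* if

$$F(s)F(s^i)F(s^j)F(s^{ij})=-1.$$

Let $N_j(s)$ be the set of indices that interact with $j$ at $s$. Given distributions $\mu_1,\dots,\mu_m$ on the cube, put

$$p_{ij}=\Pr_{s\sim\mu_j}[\,i\in N_j(s)\,],\qquad \lambda_i=\sum_jp_{ij},\qquad \kappa=\kappa(F)=\max_{\mu_1,\dots,\mu_m}\sum_i\log\bigl(1+\sqrt{\lambda_i}\bigr).$$

A *parity* is plus or minus a product of variables, possibly empty. Multiplying $F$ by a parity does not alter its interactions. If there are no interactions, each $F(s)F(s^i)$ is constant, so $F$ is a parity. Otherwise

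$$1<2\log2\le\kappa\le m\log(1+\sqrt m)\le m^2.$$

Put $\omega(a)=1/(e^a-1)$ for $a>0$. This function is convex and decreasing, $e^{-a}\le\omega(a)\le1/a$, and $\omega(a/2)\ge2\omega(a)$. Call $h\in(0,\infty)^m$ *admissible* if

$$\sum_{i\in N_j(s)}\omega(h_i)\le h_j\qquad\text{for all }j\text{ and }s.\tag{1}$$

In the end, the degree spent on the $i$th predicate will be about $h_i\log n$.

**THEOREM 2** (Duality). *Suppose that $\kappa>0$.*

(a) *Every admissible $h$ has $\sum h_i\ge\kappa/2$, and some admissible $h$ has $\sum h_i\le3\kappa$.*

(b) *There are numbers $b_i\ge\kappa/(12m)$, with $\sum b_i\le3\kappa$, such that every admissible $h$ satisfies*

$$\sum_{i:\ h_i>b_i/2}b_i\ge\kappa/24.$$

PROOF. (a) For $\lambda\ge0$ and $a=\log(1+\sqrt\lambda)$ we have

$$a\le\inf_{h>0}\bigl(h+\lambda\omega(h)\bigr)\le5a/2.\tag{2}$$

This is clear for $\lambda=0$. Otherwise $h\le a$ implies $\lambda\omega(h)\ge\sqrt\lambda\ge a$, while $\lambda\omega(2a)=\sqrt\lambda/(2+\sqrt\lambda)\le a/2$.

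Averaging (1) over $\mu_j$ and summing over $j$ gives $\sum\lambda_i\omega(h_i)\le\sum h_j$. By (2), $\kappa\le2\sum h_i$.

Minimizing $\sum h_i$ subject to (1) is a convex problem, and large $h$ are strictly feasible. Hence there are multipliers $y_{js}\ge0$ for which its infimum equals

$$\inf_{h>0}\ \sum_i\Bigl[\Bigl(1-\sum_sy_{is}\Bigr)h_i+\omega(h_i)\sum_{j,s:\ i\in N_j(s)}y_{js}\Bigr].$$

As this is finite, $\sum_sy_{js}\le1$ for each $j$. Choose distributions with $\mu_j(s)\ge y_{js}$. Then (2) bounds the infimum by $5\kappa/2$.

(b) Take distributions attaining $\kappa$. For a set $J$ of indices put $\lambda_i'=\sum_{j\in J}p_{ij}$ and $a_i=\log(1+\sqrt{\lambda_i'})$. If $J$ is uniformly random then, since $p_{ii}=0$, the probability that $i\notin J$ and $\lambda'_i\ge\lambda_i/2$ is at least $1/4$. By concavity of the logarithm, some $J$ has $\sum_{i\notin J}a_i\ge\kappa/(4\sqrt2)\ge\kappa/6$.

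Let $I$ consist of the $i\notin J$ with $a_i\ge\kappa/(12m)$. Then $A=\sum_{i\in I}a_i$ lies between $\kappa/12$ and $\kappa$. Put $f_{ij}=a_ip_{ij}/\lambda_i'$ on $I\times J$ and $f_{ij}=0$ elsewhere, so that $\sum f_{ij}=A$. Define

$$b_i=a_i\quad(i\in I),\qquad b_j=\max\Bigl\{\sum_if_{ij},\ \frac{\kappa}{12m}\Bigr\}\quad(j\notin I).$$

Then $\sum_{j\notin I}b_j\le2A$ and $\sum b_i\le3\kappa$.

Call $i$ *small* if $h_i\le b_i/2$. If the assertion fails, the $f_{ij}$ with both indices small total more than $A/2$. For small $i\in I$ we have $\omega(h_i)\ge2\omega(a_i)\ge2a_i/\lambda'_i$. So (1) gives

$$A\ \ge\sum_{j\in J\text{ small}}h_j\ \ge\sum_{i\in I,\ j\in J\text{ both small}}2f_{ij}\ >A,$$

which is absurd. ∎

The next two results concern real functions on an arbitrary cube. Write $\Delta_iu(s)=u(s^i)-u(s)$ and $\Delta_T=\prod_{i\in T}\Delta_i$. For numbers $r_i\ge0$ write $r_T=\prod_{i\in T}r_i$. For a set $A$ of coordinates put

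$$\|u\|_{A,s}=\sum_{T\subseteq A}r_T|\Delta_Tu(s)|,\qquad\|u\|_A=\max_s\|u\|_{A,s}.$$

The product rule $\Delta_T(uv)(s)=\sum_{B\subseteq T}\Delta_Bu(s)\,(\Delta_{T\setminus B}v)(s^B)$ gives

$$\|uv\|_{A,s}\le\|u\|_{A,s}\|v\|_A.\tag{3}$$

The following lemma combines the pointwise noise stability of functions of low sensitivity [6] with a count of minimal fragments in the manner of Park and Pham [12].

**LEMMA 3.** *Let $w_k>0$ and $2r_k\le w_k^2$. Suppose that, at every $s$, the sum of $w_k$ over the $k\in A$ with $u(s^k)\ne u(s)$ is at most $b$. Let $Y$ contain each $k\in A$ independently with probability $1-e^{-w_k}$. Then*

$$\|u\|_{A,s}\le e^{2b}\,\|u\|_A\,\Pr[u(s^Y)\ne0].$$

PROOF. Call a pair $(Y,G)$ of disjoint subsets of $A$ *critical* if $u(s^{Y\cup G})\neq0$ but $u(s^{Y\cup G\setminus\{k\}})=0$ for each $k\in G$. The set $G$ may be empty.

Suppose that $T\subseteq A$ and $\Delta_Tu(s)\ne0$. Then $u(s^B)\ne0$ for some $B\subseteq T$. Realize $Y$ as $Y_1$, where each $k$ joins $Y_t$ at an independent exponential time of rate $w_k$. The value $u(s^{B\cup Y_t})$ changes at rate at most $b$, so $u(s^{B\cup Y})\ne0$ with probability at least $e^{-b}$. In that event, a minimal $G\subseteq B\setminus Y$ with $u(s^{Y\cup G})\neq0$ gives a critical pair with $G\subseteq T$. Hence

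$$e^{-b}\|u\|_{A,s}\le\sum_{(Y,G)\text{ critical}}\Pr(Y)\sum_{G\subseteq T\subseteq A}r_T|\Delta_Tu(s)|\le\|u\|_A\sum_{(Y,G)\text{ critical}}\Pr(Y)\,2^{|G|}r_G,$$

where the last step expands $\Delta_G$ into its $2^{|G|}$ terms.

Put $Z=Y\cup G$. Then $\Pr(Y)\le\Pr(Z)/w_G$, so each term of the last sum is at most $\Pr(Z)w_G$. Moreover $u(s^Z)\ne0$, and negating any coordinate in $G$ changes $u$ at $s^Z$. For fixed $Z$, the numbers $w_G$ therefore total at most $e^b$. ∎

Weinberger and Shayevitz [20] showed that noise of rate a small multiple of $(\deg f)^{-2}$ does not reverse the sign of a Boolean function $f$. We need a criterion that involves only second differences and allows unequal rates. The concluding induction is of the kind used for the local lemma and for lattice gases [14].

**THEOREM 4** (Signed local lemma). *Let $f$ be a nowhere zero real function on a cube, and let $0<w_j\le1/2$. Suppose that, for all $s$ and $j$,*

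$$\Bigl|\frac{f(s^j)}{f(s)}\Bigr|\le\frac1{w_j},\qquad\sum_{i\ne j:\ f(s)f(s^{ij})\ne f(s^i)f(s^j)}w_i\le\log\frac1{w_j}.$$

*If $S$ contains each $i$ independently with probability $p_i\le w_i^{14}$, then $\mathbb Ef(s^S)/f(s)>0$ for every $s$.*

PROOF. Let $I$ be the set of coordinates. Put $g_j(s)=f(s^j)/f(s)$, and for $i\ne j$ define $e_{ij}=e_{ji}$ by

$$1+e_{ij}(s)=\frac{f(s)f(s^{ij})}{f(s^i)f(s^j)}=\frac{g_i(s^j)}{g_i(s)}=g_i(s^j)g_i(s^i).$$

Thus $\Delta_ig_j=e_{ij}g_j$. For $0\le t\le1$ form the norms with $r_i=tw_i^{11}$, and put $M_j(t)=\|g_j\|_{I\setminus\{j\}}$. This is continuous and nondecreasing, and $M_j(0)\le1/w_j$. We first show that

$$M_j(1)\le w_j^{-2}\qquad\text{for all }j.\tag{4}$$

Suppose that $M_i(t_0)\le w_i^{-2}$ for all $i$. Let $t\le t_0$ and $A=I\setminus\{i,j\}$. By (3), $\|e_{ij}\|_A\le1+w_i^{-4}\le w_i^{-5}$. If negating $k\in A$ changes $e_{ij}$ at $s$, then $e_{ik}(s)\ne0$ or $e_{ik}(s^j)\ne0$. So Lemma 3 applies with $b=2\log(1/w_i)$, giving

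$$\|e_{ij}\|_{A,s}\le w_i^{-9}\Pr[e_{ij}(s^Y)\ne0].$$

Negating $i$ or $j$ replaces $1+e_{ij}$ by its reciprocal. We may therefore sample $Y$ from the whole of $I$, with one distribution for all $i$. Using (3) again,

$$\frac{d}{dt}\|g_j\|_{I\setminus\{j\},s}=\sum_{i\ne j}w_i^{11}\|e_{ij}g_j\|_{I\setminus\{i,j\},s}\le M_j(t)\,\mathbb E\sum_{i:\ e_{ij}(s^Y)\ne0}w_i^2\le\tfrac12M_j(t)\log\frac1{w_j}.$$

Integrate, maximize over $s$ and apply Gronwall's inequality. The result is $M_j(t_0)\le w_j^{-3/2}<w_j^{-2}$ for all $j$. Now (4) follows by continuity.

Put $Z_A(s)=\mathbb Ef(s^{S\cap A})$. We prove by induction on $|A|$ that, for all $s$,

$$Z_A(s)/f(s)>0,\qquad|Z_A(s^j)|\le w_j^{-2}|Z_A(s)|\quad(j\notin A).$$

This holds for $A=\emptyset$. Assume it for the proper subsets of $A$. If $B\subset A$ and $i\in A\setminus B$, then

$$\frac{Z_{B\cup\{i\}}(s)}{Z_B(s)}=1-p_i+p_i\frac{Z_B(s^i)}{Z_B(s)}\ge\frac12.$$

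This gives the first assertion. It also gives, for $T\subseteq A$,

$$|Z_{A\setminus T}(s^T)|\le w_T^{-2}|Z_{A\setminus T}(s)|\le2^{|T|}w_T^{-2}|Z_A(s)|.$$

Since $g_j(s^{B})=\sum_{T\subseteq B}\Delta_Tg_j(s)$, we have

$$Z_A(s^j)=\mathbb E\bigl[g_j(s^{S\cap A})f(s^{S\cap A})\bigr]=\sum_{T\subseteq A}\Delta_Tg_j(s)\,p_T\,Z_{A\setminus T}(s^T).$$

As $2p_iw_i^{-2}\le w_i^{11}$, it follows that $|Z_A(s^j)|\le M_j(1)|Z_A(s)|$. By (4) the induction is complete, and the case $A=I$ is the theorem. ∎

We return to $F$, and write $\widetilde F$ for its multilinear extension.

**THEOREM 5** (Boxes). (a) *If $h$ is admissible, then $F(s)\widetilde F(y)>0$ whenever $e^{-\omega(42h_i)}\le s_iy_i\le1$ for all $i$.*

(b) *Let $\ell_i>0$, and let $V$ be a multilinear polynomial such that $F(s)V(y)>0$ whenever $e^{-\ell_i}\le s_iy_i\le e^{\ell_i}$ for all $i$. Then, for all $j$ and $s$,*

$$\sum_{i\in N_j(s)}\log\cosh\ell_i\le\log\coth(\ell_j/2).$$

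PROOF. (a) Call $k$ *light* if $h_k<\log2$, and *heavy* otherwise. A light index has $h_k<1<\omega(h_k)$, so by (1) two light indices never interact. In this part, write points of the cube as $(s,z)$, with $s$ heavy and $z$ light. Then

$$F(s,z)=\varepsilon(s)\prod_{k\in D(s)}z_k$$

for some signs $\varepsilon(s)$ and sets $D(s)$. For heavy $j$, the light members of $N_j(s,z)$ form the symmetric difference of $D(s)$ and $D(s^j)$, whatever $z$ may be.

Fix the light coordinates of $y$, and put $f(s)=\varepsilon(s)\prod_{k\in D(s)}y_k$. We verify the hypotheses of Theorem 4 with $w_j=e^{-3h_j}$. Since $\bigl|\log|y_k|\bigr|\le\omega(h_k)$, condition (1) gives $|f(s^j)/f(s)|\le e^{h_j}$.

Next fix $s$ and $j$, and consider the heavy $i$ with $f(s)f(s^{ij})\ne f(s^i)f(s^j)$. The two sides are signed monomials in the light variables, and there are two cases.

In the first case the monomials differ somewhere on the cube of light variables. Then they differ on at least half of it, so $i\in N_j(s,z)$ for at least half of all $z$. Averaging (1) over $z$ shows that these $i$ have $\sum\omega(h_i)\le2h_j$.

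In the second case they agree on that cube, so some light $k$ has exponent $2$ on one side and $0$ on the other. Then $k\in N_j(s,z)$ and $i\in N_k(s,z)$ for every $z$. These $i$ have

$$\sum\omega(h_i)\le\sum_{k\in N_j(s,z)\text{ light}}h_k\le\sum_{k\in N_j(s,z)}\omega(h_k)\le h_j.$$

Since $w_i\le\omega(h_i)$ and $3h_j=\log(1/w_j)$, the hypotheses hold. Write the heavy coordinates of $y$ as $s_i(1-2p_i)$. Then $0\le p_i\le\omega(42h_i)/2\le w_i^{14}$ and $\widetilde F(y)=\mathbb Ef(s^S)$, so Theorem 4 gives (a).

(b) Let $v(y)=a+by$ have no zero with $e^{-\ell}\le|y|\le e^\ell$. Either $|b|<e^{-\ell}|a|$, and $v(1),v(-1)$ have the same sign, or $|a|<e^{-\ell}|b|$, and they have opposite signs. In both cases

$$\bigl|\log|v(1)/v(-1)|\bigr|\le\log\coth(\ell/2).\tag{5}$$

Put $\sigma(t)=e^t/(1+e^t)$. At $y=\pm e^\tau$, with $|\tau|\le\ell$, the derivative of $\log|v|$ in $\tau$ is $by/(a+by)$. This is at most $\sigma(\tau-\ell)$ in the first case, and at least $\sigma(\tau+\ell)$ in the second.

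Now set $y_i=s_ie^{\tau_i}$ for $i\ne j$, with $|\tau_i|\le\ell_i$, and put

$$\varphi(\tau)=\log\bigl|V|_{y_j=1}\bigr|-\log\bigl|V|_{y_j=-1}\bigr|.$$

If $i\in N_j(s)$, these two restrictions of $V$, as functions of $y_i$, fall into different cases. Which falls into which is determined by $F$ and $s$. Hence, with a sign independent of $\tau$,

$$\pm\partial\varphi/\partial\tau_i\ge\sigma(\tau_i+\ell_i)-\sigma(\tau_i-\ell_i).$$

The right side has integral $2\log\cosh\ell_i$ over $[-\ell_i,\ell_i]$. Moving these coordinates one at a time shows that $\varphi$ varies by at least $2\sum_{i\in N_j(s)}\log\cosh\ell_i$. By (5) it varies by at most $2\log\coth(\ell_j/2)$. ∎

To enter the boxes we use Newman's rational functions [10], in the following form.

**LEMMA 6.** *For $a>0$ and $W\ge2$ there are polynomials $p,q$ of degree at most $1+O(a\log W)$ such that, for $1\le|x|\le W$,*

$$q(x)>0,\qquad e^{-\omega(a)}\le\operatorname{sgn}(x)\,p(x)/q(x)\le1.$$

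PROOF. For $r>1$ let $u(x)=\prod_l(x+r^{l-1/2})$, where $1\le l\le\lceil\log W/\log r\rceil$. On $[1,W]$ we have $|u(-x)/u(x)|\le\delta=(\sqrt r-1)/(\sqrt r+1)$, since one factor has modulus at most $\delta$ and the others at most $1$. For a positive integer $\nu$ put

$$\theta=\frac{1-\delta^\nu}{1+\delta^\nu},\qquad p(x)=\theta\bigl(u(x)^\nu-u(-x)^\nu\bigr),\qquad q(x)=u(x)^\nu+u(-x)^\nu.$$

Then $p$ is odd and $q$ is even, and on $[1,W]$ we have $q>0$ and $\theta^2\le p/q\le1$.

If $a\le\log2$, take $\nu=1$ and $r=e^{\omega(a)}$. Then $\theta^2=1/r$ and $1/\log r\le2a$. If $a>\log2$, take $r=e$ and $\nu=\lceil a\rceil+1$. Then $\delta^\nu\le e^{-a}/4$, so $\log\theta^{-2}\le4\delta^\nu/(1-\delta^\nu)\le\omega(a)$. ∎

In the other direction we must make a multilinear polynomial out of one of high degree. We adapt Stieltjes' observation [19] that periodic perturbations of a log-normal density can leave its moments unchanged. Write $se^t=(s_1e^{t_1},\dots,s_me^{t_m})$ and $Y^-=\max(-Y,0)$.

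**THEOREM 7** (Gaussian averaging). *Let $t_1,\dots,t_m$ be independent normal variables with mean $0$ and variances $1/H_i$. Let $Q$ be a real Laurent polynomial with constant term $1$ such that, for every $s$,*

$$\mathbb E\bigl(F(s)Q(se^t)\bigr)^-<10^{-m}\exp\Bigl(-\sum_i(5H_i+1/H_i)\Bigr).$$

*Then $(128H_1,\dots,128H_m)$ is admissible.*

PROOF. Write $Q=\sum q_kz^k$ and $Y=F(s)Q(se^t)$. In one coordinate,

$$e^{H\theta^2/2}\,\mathbb E\,e^{kt+\mathrm iH\theta t}=e^{k^2/2H}e^{\mathrm ik\theta}.$$

Multiply over the coordinates and average over $\theta\in[-\pi,\pi]^m$. This extracts the constant term of $Q$, and shows that

$$\mathbb E|Y|\ge\exp\Bigl(-\frac{\pi^2}2\sum H_i\Bigr)\ge\exp\Bigl(-5\sum H_i\Bigr).\tag{6}$$

Let $\chi(v)=\operatorname{sgn}\cos\pi v$ and $\Gamma_i=\mathbb E\chi(H_it_i)$. Weighting by $e^{kt_i}$ shifts the mean of $H_it_i$ by $k$. So, for integers $k$,

$$\mathbb E\bigl[e^{kt_i}(1+u\chi(H_it_i))\bigr]=e^{k^2/2H_i}\bigl(1+(-1)^ku\Gamma_i\bigr).\tag{7}$$

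The normal tail bound gives $\Gamma_i\ge1-4e^{-1/(8H_i)}$. The Fourier series of $\chi$ gives

$$\Gamma_i=\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{2l+1}e^{-(2l+1)^2\pi^2H_i/2}\ge\frac56e^{-5H_i}.$$

Put $\gamma_i=1-e^{-1/(16H_i)}$ if $H_i\le1/100$, and $\gamma_i=e^{-5H_i}/2$ otherwise. In both cases

$$1-\frac{\gamma_i}{\Gamma_i}\ge\frac25e^{-1/H_i},\qquad\log\frac1{\gamma_i}\le75H_i,\qquad\log\frac{1+\gamma_i^2}{1-\gamma_i^2}\ge\omega(128H_i).\tag{8}$$

For the last inequality, the left side is at least $1/(16H_i)-\log2\ge1/(32H_i)$ in the first case. In the second it is at least $2\gamma_i^2=e^{-10H_i}/2$, and $e^{118H_i}\ge3$.

Let $|v_i|\le\gamma_i$, and put $\Pi=\prod_i\bigl(1+v_i\chi(H_it_i)/\Gamma_i\bigr)$. This lies between $\delta=(2/5)^m\exp(-\sum1/H_i)$ and $2^m$. By (6) and the hypothesis,

$$\mathbb E[Y\Pi]\ge\delta\,\mathbb E|Y|-2^{m+1}\mathbb EY^->0.$$

By (7), $\mathbb E[Y\Pi]=F(s)V(y)\prod(1+v_i)$, where

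$$y_i=s_i\frac{1-v_i}{1+v_i},\qquad V(y)=\sum_kq_k\exp\Bigl(\sum_i\frac{k_i^2}{2H_i}\Bigr)\prod_{i:\ k_i\text{ odd}}y_i.$$

Thus $V$ satisfies the hypothesis of Theorem 5(b) with $\tanh(\ell_i/2)=\gamma_i$. Since $\cosh\ell_i=(1+\gamma_i^2)/(1-\gamma_i^2)$, that theorem and (8) give $\sum_{i\in N_j(s)}\omega(128H_i)\le75H_j$. ∎

Our last preliminary result finds a place at which to average. The choice of a weighted maximal term follows Wiman–Valiron theory [7]. For conjunctions, a coefficient bound of a similar kind appears in [3].

**THEOREM 8** (Bounded coefficients). *There is an absolute constant $C_0$ with the following property. Suppose that $\kappa>0$, $\log n\ge C_0m^4$ and $d\le2^{-19}\kappa\log n$. Let $P$ be a real polynomial of degree at most $d$ with*

$$F(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_m)P(x)\ge-1$$

*for all integers $1\le|x_i|\le n$. Then every coefficient of $P$ has absolute value less than $n^{d+1}$.*

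PROOF. Suppose otherwise, and write $P=\sum c_\alpha x^\alpha$. Put $L=\log n$ and $\eta=2^{-14}$. With $b_i$ as in Theorem 2(b), put $\beta_i=\eta b_iL$, so that $d/\beta_i\le m/2$. Throughout, $C_0$ is taken sufficiently large.

*The maximal term.* For $v\ge0$ let

$$U_i(v)=\tfrac34Lv-\tfrac14L\beta_i\log(v+\beta_i),$$

so that $L/2\le U_i'\le3L/4$. Fix $\alpha$ maximizing $|c_\alpha|\exp\sum U_i(\alpha_i)$. The exponential weights of any two terms differ by a factor of at most $n^d$, so $|c_\alpha|\ge n$. Put

$$\tau_i=U_i'(\alpha_i),\qquad H_i=16\eta b_i(1+\alpha_i/\beta_i)^2,\qquad\rho=\frac L{16m}.$$

Since $1\le1+\alpha_i/\beta_i\le m$, we have

$$H_i\ge\eta/m,\qquad\sum H_i\le m^4,\qquad\rho^2H_i\ge64L.\tag{9}$$

Let $Q=\sum q_kz^k$, where $q_k=e^{k\cdot\tau}c_{\alpha+k}/c_\alpha$. Then $q_0=1$. If $\alpha_i+k_i\ge0$ and $\xi=k_i/(\alpha_i+\beta_i)$, then $\xi>-1$ and

$$U_i(\alpha_i+k_i)-U_i(\alpha_i)-k_i\tau_i=\tfrac14L\beta_i\bigl(\xi-\log(1+\xi)\bigr)\ge\tfrac1{16}L\beta_i\min(\xi^2,|\xi|).$$

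Maximality of $\alpha$ therefore gives

$$|q_k|\le e^{-B(k)},\qquad\text{where }B(k)=\sum_i\min\bigl(k_i^2/H_i,\ \rho|k_i|\bigr).$$

We also record that

$$S=\sum_{k\in\mathbb Z^m}e^{-B(k)/4}\le\prod_i\bigl(2+2\sqrt{\pi H_i}\bigr)\le(6m^2)^m.$$

*Rounding.* Put $G(s)=\operatorname{sgn}(c_\alpha)F(s)\prod s_i^{\alpha_i}$, which has the same interactions as $F$. Put $M(t)=\sum|q_k|e^{k\cdot t}$, and let $\mathcal E$ be the set of $t$ with all $|t_i|\le\rho/2$.

For $t\in\mathcal E$, the numbers $x_i=s_ie^{\tau_i+t_i}$ satisfy $n^{1/3}\le|x_i|\le n$, and $P(x)=c_\alpha x^\alpha Q(se^t)$. Round each $x_i$ away from zero to an integer. Each monomial of $P$ is multiplied by a factor between $1$ and $(1+n^{-1/3})^d$, which is at most $1+n^{-1/4}$ because $d\le L^2$. Apply the hypothesis at the rounded point and divide by $|c_\alpha x^\alpha|\ge n$. As $M\ge1$, we obtain

$$G(s)Q(se^t)\ge-2n^{-1/4}M(t)\qquad(t\in\mathcal E).\tag{10}$$

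*Truncation.* Call $k$ *near* if $|k_i|\le\rho H_i/4$ for all $i$. Let $Q_0$ and $M_0$ be the parts of $Q$ and $M$ with near exponents, and let $t$ be distributed as in Theorem 7. For every $k$,

$$|q_k|\,\mathbb E[e^{k\cdot t};\mathcal E]\le e^{-B(k)}\prod_i\min\bigl(e^{k_i^2/2H_i},e^{\rho|k_i|/2}\bigr)=e^{-B(k)/2}.$$

If $k$ is not near, then $B(k)\ge4L$ by (9). Hence $\mathbb E[M;\mathcal E]\le S$ and $\mathbb E[M-M_0;\mathcal E]\le S/n$.

If $k$ is near, then $\mathbb Ee^{k\cdot t}=e^{B(k)/2}$, and weighting by $e^{k\cdot t}$ shifts each $t_i$ by at most $\rho/4$. Hence

$$\mathbb E[M_0;\mathcal E^c]\le S\sum_i2e^{-\rho^2H_i/32}\le2mS/n^2.$$

Combining these estimates with (10),

$$\mathbb E\bigl(G(s)Q_0(se^t)\bigr)^-\le S\bigl(2n^{-1/4}+n^{-1}+2mn^{-2}\bigr)\le n^{-1/5}.$$

By (9) and $L\ge C_0m^4$, this is below the bound required in Theorem 7. So $h=128H$ is admissible for $G$, and hence for $F$.

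Now $h_i=b_i(1+\alpha_i/\beta_i)^2/8$, so $h_i>b_i/2$ implies $\alpha_i>\beta_i$. Theorem 2(b) gives

$$d\ge\sum\alpha_i\ge\eta L\kappa/24>2^{-19}\kappa L,$$

contrary to hypothesis. ∎

## 3. The main theorem

We can now determine the cost of an arbitrary combining rule.

**THEOREM 9.** *There are absolute constants $c,C>0$ such that the following hold for every $m\ge2$ and every $F:\{\pm1\}^m\to\{\pm1\}$ that is not a parity. Write $\kappa=\kappa(F)$.*

(a) *If $W\ge2$ and $\psi_1,\dots,\psi_m$ have weight at most $W$, then $F(\psi_1,\dots,\psi_m)$ has order at most $m+C\kappa\log W$. The supports may overlap.*

(b) *If $\log n\ge Cm^4$ and the $\psi_i$ are the majority predicates of disjoint sets of size $2n$, then the order of $F(\psi_1,\dots,\psi_m)$ lies between $c\kappa\log n$ and $C\kappa\log n$.*

(c) *If $\log W\ge Cm^4$, there are predicates $\psi_i$ of weight at most $W$, on a set of at most $Cm^3\log^2W$ points, for which $F(\psi_1,\dots,\psi_m)$ has order at least $c\kappa\log W$.*

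(d) *Let $|R|=N$, with $\log N\ge Cm^4$. Let $\Phi$ be a smallest family of real functions such that $F(\psi_1,\dots,\psi_m)$ is a linear threshold function of $\Phi$ for all majority predicates $\psi_i$ of subsets of $R$. Then*

$$N^{c\kappa\log N}\le|\Phi|\le N^{C\kappa\log N}.$$

Part (c) shows that the dependence on $\kappa$ already appears on sets of size polynomial in $m$. Evaluating $\kappa$ gives the following, the last part of which is a quantitative form of the theorem of [2].

**COROLLARY 10.** *Under the hypotheses of Theorem 9(b), the order of $F(\psi_1,\dots,\psi_m)$ is*

(a) *$\Omega(\sqrt{m\log m}\,\log n)$ and $O(m\log m\log n)$, if every index takes part in some interaction;*

(b) *$\Theta(\sqrt{m\log m}\,\log n)$ for the address function, in which $k$ variables select one of $2^k$ others as the output;*

(c) *$\Theta(m\log n)$ for a complete binary decision tree with a different variable at each node, the output being the variable at the leaf reached;*

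(d) *$\Theta\bigl(\log n\sum_i\log(1+d_i)\bigr)$ for the parity of the number of edges with both ends true, in a graph with degrees $d_1,\dots,d_m$;*

(e) *$\Theta(m\log m\log n)$ for each of the $2^{m-1}$ formulae obtained from $\psi_1$ by conjoining or disjoining $\psi_2,\dots,\psi_m$ in turn.*

PROOF OF THEOREM 9. (a) By Theorem 2, choose an admissible $h$ with $\sum h_i\le3\kappa$. Write $\psi_i=\operatorname{sgn}x_i$, where $x_i$ is affine in the indicator variables and $1\le|x_i|\le W$. Take $p_i,q_i$ from Lemma 6 with $a=42h_i$. As in [1], substitute and clear denominators:

$$\widetilde F\Bigl(\frac{p_1(x_1)}{q_1(x_1)},\dots,\frac{p_m(x_m)}{q_m(x_m)}\Bigr)\prod_iq_i(x_i).$$

This is a polynomial of degree at most $\sum_i(1+O(h_i\log W))$. It has the required sign by Theorem 5(a).

In the remaining parts put $d=\lfloor2^{-19}\kappa\log n\rfloor$, for the relevant $n$. When $\log n\ge C_0m^4$, Theorem 8 has this consequence:

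$(*)$ No polynomial of degree at most $d$ has sign $F(\operatorname{sgn}x)$ at all integer points with $1\le|x_i|\le n$.

Indeed, a large multiple of such a polynomial would have a coefficient exceeding $n^{d+1}$ in absolute value.

(b) The upper bound follows from (a), since $m\le\kappa\log n$. If the order were at most $d$, Theorem 1 would give a polynomial in the variables $x_i=|X\cap A_i|-n$ contradicting $(*)$. Here $A_i$ is the set defining $\psi_i$.

(c) We use Sherstov's device [16] of a random binary expansion whose digits are hidden from polynomials of low degree. Put $K=\lfloor\frac12\log_2W\rfloor$ and $n=2^K$.

Each $\psi_i$ is a copy of the following predicate on a block of its own. The block has groups numbered $0,\dots,K-1$ of $d+1$ points each, and a last group of $2(d+2)$ points. For $l<K$ let $y_l$ count the points of $X$ in group $l$. Let $y_K$ be the count in the last group minus $d+2$. The predicate is the sign of $1+2\sum_{l\le K}2^ly_l$. Its weight is at most $8(d+2)2^K\le W$, and the blocks contain $O(m^3K^2)$ points in all.

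Given an integer $x$ with $|x|\le n$, fill groups $0,\dots,K-1$ in turn. Choose the subset of group $l$ uniformly, subject to the parity condition that $2^{l+1}$ divide $x-\sum_{l'\le l}2^{l'}y_{l'}$. Then choose the subset of the last group uniformly, subject to

$$y_K=2^{-K}\Bigl(x-\sum_{l<K}2^ly_l\Bigr).$$

This is an integer between $-(d+2)$ and $1$. For $x\ne0$, the predicate always takes the value $\operatorname{sgn}x$.

Do this independently in the blocks, with integers $x_1,\dots,x_m$, and take the expectation of a polynomial of degree at most $d$. By Theorem 1, averaging over the last groups leaves a polynomial of degree at most $d$ in the $x_i$ and the other indicator variables. Any $d$ of those indicators are jointly uniform, whatever the $x_i$ are. This is because, given the earlier groups, any $d$ indicators of one group are uniform. The expectation is thus a polynomial of degree at most $d$ in $x$. By $(*)$ the order exceeds $d$.

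(d) By (a), the monomials of degree $O(\kappa\log N)$ form a suitable family. This proves the upper bound.

For the lower bound we follow the method of Razborov and Sherstov [13]. Put $n=\lfloor N^{1/10}\rfloor$ and $t=2mn$. Regard the predicate of part (b) as a function $f$ on $\{\pm1\}^t$, with the uniform distribution. Consider the linear programme

$$\text{maximize }\mathbb E[fp]\quad\text{subject to }\deg p\le d\text{ and }fp\ge-1\text{ everywhere}.$$

Symmetrizing a feasible $p$ gives a polynomial $P$ as in Theorem 8. It has at most $(m+1)^d\le n^d$ terms, so $|P|\le n^{3d+1}$ on $[-n,n]^m$. This bounds the value of the programme. By duality there is $g\ge0$, with $\mathbb Eg\le n^{3d+1}$, such that $\varphi=f(1+g)$ is orthogonal to all polynomials of degree at most $d$. Thus $\varphi$ has the sign of $f$, and $|\varphi|\ge1$. Its Fourier coefficients satisfy $|\widehat\varphi(S)|\le n^{3d+2}$, and vanish for $|S|\le d$.

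Put $k=n^8$. Since $2kt\le N$, we can find in $R$ disjoint groups numbered $1,\dots,t$, each consisting of $k$ pairs of points. A set $X$ consisting of one point of each pair is described by $\xi\in\{\pm1\}^{t\times k}$. A choice of one point from each group is described by $v\in\{1,\dots,k\}^t$ and $w\in\{\pm1\}^t$. Divide the chosen points into $m$ consecutive sets of size $2n$. The value at $X$ of $F$ of their majority predicates is the sign of

$$M(\xi;v,w)=\varphi(w_1\xi_{1,v_1},\dots,w_t\xi_{t,v_t}).$$

Hence some matrix of rank at most $|\Phi|+1$ has the same signs as $M$.

This $M$ is a pattern matrix [15], and its operator norm is found as follows. Let $J$ be the $2^k\times2k$ matrix of ones, and let $E$ be the matrix of the same size with entries $w\xi_v$. Then $E^{\mathsf T}J=0$, $EJ^{\mathsf T}=0$ and $\|E\|=k^{-1/2}\|J\|$. Now $M$ is the sum over $S$ of $\widehat\varphi(S)$ times a tensor product with $E$ in the positions of $S$ and $J$ elsewhere. These summands have mutually orthogonal row spaces and column spaces. If $M$ has size $a\times b$, it follows that

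$$\|M\|=\sqrt{ab}\,\max_S|\widehat\varphi(S)|k^{-|S|/2}\le\sqrt{ab}\,n^{-d-2}.$$

The extension of Forster's theorem in [5] states that, if all entries of an $a\times b$ real matrix $M$ have absolute value at least $1$, then every matrix with the same signs has rank at least $\sqrt{ab}/\|M\|$. Therefore $|\Phi|+1\ge n^{d+2}$, which proves (d). ∎

PROOF OF COROLLARY 10. In each case it suffices to estimate $\kappa$.

(a) The upper bound was noted when $\kappa$ was defined. The function $\sigma_i(s)=F(s)F(s^i)$ is nonconstant, and $N_i(s)$ is the set of coordinates to which it is sensitive at $s$. Let $r_i=\max_s|N_i(s)|$. By Simon's lemma [18], a nonempty subgraph of the cube of minimum degree at least $m-r$ has at least $2^{m-r}$ vertices. So each value of $\sigma_i$ has uniform probability at least $2^{-r_i}$. The Poincaré inequality on the cube then gives $\mathbb E|N_i|\ge\operatorname{Var}\sigma_i\ge2^{1-r_i}$.

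Let every $\mu_j$ be the same mixture: half of the uniform distribution, together with mass $1/(2m)$ at a point attaining $r_i$, for each $i$. Since interaction is symmetric,

$$\lambda_i\ge2^{-r_i}+\frac{r_i}{2m}=\Omega\Bigl(\frac{\log m}m\Bigr).$$

Hence $\kappa=\Omega(\sqrt{m\log m})$.

(b) Data variables interact only with address variables, and at any point an address variable interacts with at most two data variables. Put $a=\sqrt{2^k/k}$. Take $h_i=1/a$ on the data variables and $h_i=3a$ on the address variables. For large $k$ we have $k\omega(3a)\le1/a$, so $h$ is admissible. Its sum is $4\sqrt{k2^k}$. Now apply Theorem 2(a) and part (a).

(c) Each member of $N_j(s)$ lies on the path followed at $s$ or at $s^j$. Let $h_i$ be $2$ plus the height of $i$ above the leaves. This is admissible, since $2\sum_{l\ge2}\omega(l)<1$, and its sum is $O(m)$. Conversely, each parent $j$ of two leaves interacts with one of them at some point. Concentrating $\mu_j$ there gives $\kappa\ge(m/4)\log2$.

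(d) At every point, $N_j(s)$ is the set of neighbours of $j$ in the graph. So $\lambda_i=d_i$.

(e) For $i\ge2$ let $s_i$ be the neutral value of its connective, true for AND and false for OR. Let $s_1$ be uniform. The index $1$ then interacts with every other index. Indices $2\le i<j$ interact when $s_1$ is neutral for the connective of $i$. Taking this distribution for each $\mu_j$ gives $\lambda_i\ge(m-1)/2$. ∎

Some lower bound on $\log n$ by a power of $m$ is necessary in Theorem 9(b). Take the address function, with $n\ge2$, and write each majority predicate as the sign of an odd integer of absolute value at most $2n+1$. Substitute these integers directly for the data variables of $\widetilde F$. For the address variables, substitute the rational functions of Lemma 6 with $\omega(a)=1/(3kn)$. The result is an average of the data integers in which the wrong addresses have total weight at most $1/(6n)$, so it has the correct sign. The order is therefore $O(k\log(kn)\log n)$. This is $o(\kappa\log n)$ when $\log n=o(\sqrt{m/\log m})$. We have not determined the least exponent that can replace $4$, nor the order for general $F$ when $n$ is smaller.
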